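# U-Monotonicity: Learning Curves for an Unknown Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is monotone if, under every distribution, an additional training example never increases its expected risk. Bousquet et al. (2022) showed that every classifier can be made monotone for the zero-one loss, and asked about other losses. We study probability forecasts used by agents whose losses the learner does not know. We call a learner *U-monotone* if it is monotone for all of these agents at once.

For binary outcomes, we show that every learner can be made U-monotone. The cost is a constant factor in the sample size $n$ and an additive $O(\sqrt{\log n/n})$ in each bounded proper loss. The additive term is optimal up to the logarithm, and randomization is necessary. For any finite number of classes, we construct one universally consistent learner that is monotone for every proper loss, including the logarithmic loss.

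## 1 Introduction

A hospital trains a model that reports each patient's probability of infection. One doctor orders a test when the report exceeds 5%, and another begins treatment when it exceeds 60%. As records accumulate, the hospital retrains the model. Can it promise that retraining will not, on average, make either doctor's decisions worse? Can it make this promise without knowing their thresholds?

For one known loss, this question has a long history. Devroye, Györfi and Lugosi (1996) called a classification rule *smart* if its expected error is non-increasing in the sample size under every distribution. They asked whether a universally consistent rule can be smart. Viering, Mey and Loog (2019) posed the monotonicity of learning as an open problem for general losses. Pestov (2022) constructed a consistent smart rule. Bousquet et al. (2022) then showed how to make any classifier monotone at little cost. Their construction is specific to the zero-one loss, and they asked which other losses admit such a transformation.

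A separate transformation for each loss would not help the hospital, which publishes a single forecast. We therefore ask for a learner that is monotone for every bounded proper scoring rule simultaneously. By analogy with the U-calibration of Kleinberg, Paes Leme, Schneider and Teng (2023), we call it *U-monotone*. Our results are as follows.

1. **Every learner can be made U-monotone.** For binary outcomes, we turn any learner $A$ into a U-monotone learner. Under each bounded proper scoring rule, its risk at sample size $n$ is within $O(\sqrt{\log n/n})$ of the best risk $A$ attains at sample sizes up to a constant fraction of $n$ (Theorem 3). For binary outcomes, this answers the question of Bousquet et al. with one transformation that never sees the loss.

2. **Not knowing the loss costs little.** The additive term has the same order as in their theorem for the zero-one loss alone. It cannot be reduced to $o(n^{-1/2})$, even for that loss (Remark 2).

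3. **Randomization is necessary.** No deterministic consistent learner is U-monotone, even for estimating the bias of a coin (Theorem 2).

4. **One rule is smart for every agent.** For any finite number of classes, there is a universally consistent learner that is monotone for all proper scoring rules, bounded or not (Theorem 8). This result has no convergence rate.

Monotonicity is exact in these statements: it holds at every sample size, with no error term.

Our starting point is the main idea of Kleinberg et al. Every proper scoring rule is a mixture of V-shaped rules, one for each threshold. A family of randomized decision rules, one per threshold, can be realized by a single random forecast provided the probability of acting is monotone in the threshold. They use this to run Hedge for all agents at once. We use it to run exact hypothesis tests for all agents at once, and to give all agents a small handicap that can later be withdrawn.

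### 1.1 Related Work

Loog, Viering and Mey (2019) showed that empirical risk minimization can fail to be monotone in simple problems. Viering, Mey and Loog (2020) and Mhammedi (2021) gave procedures that, for a fixed loss, are monotone with high probability or up to an additive error. The closest work is Bousquet et al. (2022), which also covers the multiclass zero-one loss. We take two ideas from it: updating in stages of geometrically growing size, and deliberately degrading the output to pay for later mistakes.

The mixture representation of proper scoring rules goes back to Schervish (1989). Predictors that are competitive for many losses at once are the *omnipredictors* of Gopalan et al. (2022). Our Lemma 6 is a finite-class version of a result of Okoroafor, Kleinberg and Kim (2025), and we prove it only for completeness. Such guarantees carry an additive error, so they do not imply monotonicity. The tests in Section 4.2 are the classical randomized binomial tests (Lehmann and Romano, 2005).

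## 2 Model and Preliminaries

### 2.1 Forecasts and learners

Examples $(X,Y)\in\mathcal X\times\{0,1\}$ are drawn independently from an unknown distribution $P$. We write $p=\mathbb E Y$ for the base rate.

A *forecast* $F$ measurably assigns to each $x$ a distribution over predictions $q\in[0,1]$. We write $F(x,v)$ for the probability that the prediction at $x$ exceeds $v$. Conversely, any measurable $F:\mathcal X\times(0,1)\to[0,1]$ that is continuous and non-increasing in $v$ defines a forecast, possibly with atoms at $0$ and $1$.

A scoring rule $\ell(q,y)$ is *proper* if, for every $u$, the prediction $q=u$ minimizes $\mathbb E_{y\sim\mathrm{Ber}(u)}\ell(q,y)$. Let $\mathcal L$ be the set of proper scoring rules with values in $[0,1]$. The risk $R_\ell(F)$ is the expectation of $\ell(q,Y)$ when $(X,Y)\sim P$ and $q$ is drawn from $F$ at $X$.

A *learner* $A$ is a possibly randomized map from samples to forecasts. Its output on $n$ examples is $A_n$. It is *consistent* if, for every $P$, its prediction at a fresh $X$ converges in probability to $\mathbb E[Y\mid X]$.

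**Definition 1.** A learner $M$ is *U-monotone* if
$$\mathbb E R_\ell(M_{n+1})\le \mathbb E R_\ell(M_n)\qquad\text{for all }P,\text{ all }\ell\in\mathcal L,\text{ and all }n\ge0.$$

### 2.2 Agents and V-shaped scoring rules

An agent who best responds to the prediction incurs a loss that is a proper scoring rule (Kleinberg et al., 2023). U-monotonicity therefore protects every agent with a bounded loss.

The simplest agent acts exactly when $q>v$, and acting earns $y-v$. Up to normalization, this gives the *V-shaped* rule
$$\ell_v(q,y)=(1-v)y-(y-v)\mathbf 1\{q>v\}.$$
Define the *gain* of a function $\psi:\mathcal X\to[0,1]$ by
$$\Gamma_v(\psi)=\mathbb E[(Y-v)\psi(X)],$$
and let $\Gamma_v(F)=\Gamma_v(F(\cdot,v))$. Then $R_{\ell_v}(F)=(1-v)p-\Gamma_v(F)$.

We use the V-shaped decomposition in the following form, proved in Appendix A.

**Lemma 1.** *Let $F,G$ be random forecasts and let $\delta\ge0$. If $\mathbb E\Gamma_v(F)\ge\mathbb E\Gamma_v(G)-\delta$ for all $v\in(0,1)$, then $\mathbb E R_\ell(F)\le\mathbb E R_\ell(G)+2\delta$ for all $\ell\in\mathcal L$.*

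## 3 One loss versus all losses

### 3.1 Choosing between forecasts is not enough

For a single loss, a natural approach is to keep the old hypothesis until a new one is clearly better. With many losses, the two may be incomparable.

Let $X$ be uniform on three points, with conditional means $0,\frac12,1$. Consider the forecasts $F=(\frac14,\frac14,1)$ and $G=(0,\frac34,\frac34)$. At $v=\frac13$, the forecast $G$ is optimal and $F$ loses $\frac1{18}$. At $v=\frac23$, the roles are reversed. Moving any weight from $F$ to $G$ harms one agent, while keeping $F$ leaves the other behind. The learner must merge the two forecasts, and its statistical errors in doing so must harm no agent in expectation.

### 3.2 Deterministic learners fail

**Theorem 2.** *Let $\mathcal X$ be a single point. Suppose a learner's prediction $q_n$ is a deterministic function of the $n$ labels, and the inequalities of Definition 1 hold for all $n\ge n_0$. Then the learner is not consistent.*

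*Proof.* Let $Q_n(p,v)$ be the probability that $q_n>v$ when the base rate is $p$. For $n\ge n_0$, monotonicity for $\ell_v$ says
$$(p-v)\big(Q_{n+1}(p,v)-Q_n(p,v)\big)\ge0 .$$
The second factor is a polynomial in $p$, so for $v\in(0,1)$ it vanishes at $p=v$:
$$Q_{n+1}(v,v)=Q_n(v,v).\tag{1}$$
Every label sequence has positive probability when $0<p<1$. Hence $v\mapsto Q_n(v,v)$ is discontinuous exactly at the values that $q_n$ takes in $(0,1)$. By (1), this finite set is the same for all $n\ge n_0$. The learner is inconsistent for any $p\in(0,1)$ outside it. ∎

Equation (1) also holds for randomized learners. When the labels are fair bets for an agent, the probability that the agent acts must be exactly the same at every sample size. High-probability arguments alone cannot ensure this.

## 4 U-monotone learning

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every learner $A$ there is a U-monotone learner $M$ such that, for all $P$, all $\ell\in\mathcal L$ and all $n\ge2$,*
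$$\mathbb E R_\ell(M_n)\le\min_{0\le j\le n/10^5}\mathbb E R_\ell(A_j)+C\sqrt{\frac{\ln n}{n}} .$$

Training and evaluating $M_n$ takes $\mathrm{poly}(n)$ arithmetic operations, calls to $A$, and evaluations of or draws from its forecasts. We have not optimized the constants, which are large.

We first describe the idea. The learner works in stages, and each stage produces two forecasts.

- The *safe* forecast $S$ is exactly monotone, but competes only with constant predictions.
- The *accurate* forecast $N$ competes with everything found so far. It carries a handicap of order $\delta$ at every threshold, where $\delta$ is the current statistical error.

The next stage has a much smaller $\delta$, so withdrawing most of the handicap pays for its mistakes. Our handicap works only when some known feature is correlated with $Y$. If none is, constants are nearly as good as any known feature, and $S$ suffices. A test chooses between $S$ and $N$. We center this test exactly, so that false alarms have only a second-order effect, which the strict improvement of $S$ absorbs.

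Until Section 4.5, fix an integer $m\ge10^{12}$ and set
$$\delta=16\sqrt{\ln m/m},\qquad \gamma=2100\,\delta\le\tfrac14 .$$
For a threshold $v\in(0,1)$, write $t=|p-v|$.

### 4.1 Dictionaries

A *dictionary* $\Psi$ is a finite list of functions $\mathcal X\to[0,1]$ that contains the constants $0$ and $1$ and is closed under $\psi\mapsto1-\psi$. Define
$$\mathrm{Opt}=\max_{\psi\in\Psi}\Gamma_v(\psi),\qquad r=\max_{\psi\in\Psi}\mathrm{Cov}(Y,\psi(X)).$$
The dependence of $\mathrm{Opt}$ on $v$ is implicit. By closure, $|\mathrm{Cov}(Y,\psi(X))|\le r$ for all $\psi\in\Psi$. The *deficit* of a function is $\mathrm{Opt}$ minus its gain.

**Lemma 4.** *Of the constants $0$ and $1$, the better has deficit in $[0,r]$ and the worse has deficit in $[\max(r,t),\,r+t]$.*

*Proof.* Let $g_-\le g_+$ be their gains, so $g_+-g_-=t$. We have
$$\Gamma_v(\psi)=\mathrm{Cov}(Y,\psi(X))+(p-v)\,\mathbb E\psi(X),\tag{2}$$
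and the last term lies in $[g_-,g_+]$. Hence $\max(g_+,\,r+g_-)\le\mathrm{Opt}\le r+g_+$. ∎

### 4.2 A safe forecast from exact tests

Before seeing any data, we use the forecast $F^0(x,v)=\alpha(v)$, where
$$\alpha(v)=(2-v)/3\in[\tfrac13,\tfrac23].$$
Equation (1) suggests testing at level exactly $\alpha(v)$ at each threshold.

Write $\tilde u=\frac14+\frac u2$. Given $n$ bits with sum $\Sigma$, let $B\sim\mathrm{Bin}(n,\tilde v)$ and define
$$T(v)=\Pr_{\zeta\sim\mathrm{Unif}[0,1]}\Big[(1-\zeta)\Pr(B>\Sigma)+\zeta\Pr(B\ge\Sigma)<\alpha(v)\Big].$$
This is the rejection probability of the one-sided randomized binomial test of size $\alpha(v)$. It is continuous in $v$. It is also non-increasing, because the left side of the inequality is non-decreasing in $v$ and $\alpha$ is decreasing. For $n=0$ it equals $\alpha(v)$.

Let $\beta_n(u)$ be the expectation of $T(v)$ when the bits are independent $\mathrm{Ber}(\tilde u)$. We use the Neyman–Pearson lemma in this form (Lehmann and Romano, 2005, Theorem 3.4.1):

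> Among tests on $n$ bits that reject with probability exactly $\alpha(v)$ when $u=v$, this test maximizes the rejection probability for every $u>v$ and minimizes it for every $u<v$.

For $\psi:\mathcal X\to[0,1]$, we build the forecast $\mathrm{Hist}(\psi,\gamma)$ from at most $\lceil\gamma^{-2}\rceil\le m$ examples:

1. Draw $U$ uniformly from $(0,1]$ and keep the first $s=\lceil U^2/\gamma^2\rceil$ examples.
2. For each kept example, independently draw a cell $\xi_i\sim\mathrm{Ber}(\psi(X_i))$ and a noisy label $\tilde Y_i\sim\mathrm{Ber}(\frac14+\frac{Y_i}2)$.
3. For $b\in\{0,1\}$, let $T_b$ be the function $T$ computed from the noisy labels in cell $b$.
4. Output $\psi(x)T_1(v)+(1-\psi(x))T_0(v)$.

At each threshold, the output is a convex combination of $0$, $1$, $\psi$ and $1-\psi$. The random sample size and the label noise are there to ensure part (d) below.

**Lemma 5.** *Let $g(\psi,\gamma)=\mathbb E\,\Gamma_v(\mathrm{Hist}(\psi,\gamma))$.*

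*(a) $g(\psi,\gamma)$ does not decrease when $\gamma$ decreases.*

*(b) $g(\psi,\gamma)\ge\Gamma_v(F^0)+\Gamma_v(\psi)^2/6$.*

*(c) $g(\psi,\gamma)\ge\max\{\Gamma_v(0),\Gamma_v(1)\}-12\gamma$.*

*(d) For $\psi\equiv1$, both $\mathbb E T_1(v)$ and $1-\mathbb E T_1(v)$ are at least $\min(1,\gamma/t)/130$.*

*Proof.* Let $w_b=\Pr(\xi=b)$ and $p_b=\mathbb E[Y\mid\xi=b]$, ignoring any cell with $w_b=0$. Let $n_b$ be the number of kept examples in cell $b$. Given $s$ and the cells, the noisy labels in cell $b$ are independent $\mathrm{Ber}(\tilde p_b)$. Therefore
$$g(\psi,\gamma)=\sum_b w_b(p_b-v)\,\mathbb E\beta_{n_b}(p_b).$$

(a) A test may ignore a bit, so $(u-v)\beta_n(u)$ is non-decreasing in $n$. With $U$ and the examples fixed, decreasing $\gamma$ can only increase $n_b$.

(b) The one-bit test $\alpha(v)+(\tilde Y-\tilde v)/3$ takes values in $[0,1]$ and has size $\alpha(v)$. Comparing with it gives
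$$(u-v)\big(\beta_n(u)-\alpha(v)\big)\ge(u-v)^2/6\qquad(n\ge1).$$
Since $s\ge1$, we have $\Pr(n_b\ge1)\ge w_b$. Thus $g-\Gamma_v(F^0)\ge\sum_b w_b^2(p_b-v)^2/6$. The term $b=1$ equals $\Gamma_v(\psi)^2/6$.

(c) Consider a cell with $t_b=|p_b-v|>0$. Let $e_n$ be the probability of the wrong decision, which is $1-\beta_n(p_b)$ if $p_b>v$ and $\beta_n(p_b)$ otherwise. We claim that
$$e_n\le\frac{18}{(n+1)t_b^2}.$$
This is trivial if $nt_b^2<16$. Otherwise, consider the test that compares the mean of the bits with the midpoint of $\tilde v$ and $\tilde p_b$. By Chebyshev's inequality, both of its error probabilities are at most $4/(nt_b^2)\le\frac14$. Since $\alpha(v)\in[\frac13,\frac23]$, we can bring its size to $\alpha(v)$ by randomly deciding in favor of $p_b$ more often. The Neyman–Pearson lemma gives $e_n\le4/(nt_b^2)$, which proves the claim.

Next, $\mathbb E[1/(n_b+1)\mid U]\le1/(sw_b)\le\gamma^2/(U^2w_b)$. Using $\int_0^1\min(1,a^2/u^2)\,du\le2a$, we obtain
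$$\mathbb E e_{n_b}\le\frac{2\sqrt{18}\,\gamma}{t_b\sqrt{w_b}}.$$
Relative to the best decision in each cell, the expected gain lost is therefore
$$\sum_b w_bt_b\,\mathbb E e_{n_b}\le2\sqrt{18}\,\gamma\,(\sqrt{w_0}+\sqrt{w_1})\le12\gamma .$$
The best cellwise decision is at least as good as either constant.

(d) The $\chi^2$-divergence of $\mathrm{Ber}(\tilde v)$ from $\mathrm{Ber}(\tilde p)$ is at most $4t^2/3$. Fix $s$, and let $\phi$ be $T_1(v)$ or $1-T_1(v)$. If the base rate were $v$, the mean of $\phi$ would be at least $\frac13$. By Cauchy–Schwarz,
$$\tfrac19\le\mathbb E[\phi\mid s]\,(1+4t^2/3)^s .$$
With probability $\min(1,\gamma/t)$ we have $Ut\le\gamma$, and then $st^2\le2$. The result follows because $9e^{8/3}<130$. ∎

### 4.3 An accurate forecast with a handicap

Fix a dictionary with $|\Psi|\le3m^2$. The next lemma, proved in Appendix A, merges it into one forecast.

**Lemma 6.** *From $m$ examples one can compute a forecast $H$ such that, with probability at least $1-m^{-5}$, we have $\Gamma_v(H)\ge\mathrm{Opt}-\delta$ for all $v$. Moreover, $H$ is always the linear interpolation in $v$ of functions $1=\chi_0\ge\chi_1\ge\dots\ge\chi_m=0$ placed at the points $v=j/m$.*

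Let $\Psi^+$ be $\Psi$ with the functions $\chi_j$ and $1-\chi_j$ appended, and let $\mathrm{Opt}^+$ be its best gain.

Now take $m$ fresh pairs of examples $(X_i,Y_i),(X_i',Y_i')$. The statistic
$$W_i(\psi)=(Y_i-Y_i')\,\psi(X_i)\in[-1,1]$$
has mean $\mathrm{Cov}(Y,\psi(X))$. Let $\hat\psi\in\Psi$ maximize its empirical average, and let $\hat r$ be that maximum. Let $\hat p$ be the average of the $Y_i$.

Let $\mathcal G$ be the event that the guarantee of Lemma 6 holds and that all of these empirical averages are within $\delta/4$ of their means. By Hoeffding's inequality, each average fails with probability at most $2m^{-8}$. Hence
$$\Pr(\mathcal G)\ge1-2m^{-5}.$$

Put $\bar r=\max(\hat r,2\delta)$ and $\tau(u)=\delta/(\bar r+u)$. We mix $H$ with heavy-tailed noise centered at $\hat p$:
$$N(x,v)=(1-2\tau(0))\,H(x,v)+\begin{cases}2\tau(0)-\tau(\hat p-v)&\text{if }v<\hat p,\\ \tau(v-\hat p)&\text{if }v\ge\hat p.\end{cases}\tag{3}$$
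Since $\tau(0)\le\frac12$, this is a forecast. It is $2m$-Lipschitz in $v$, because $H$ is $m$-Lipschitz and $|\tau'|\le1/(4\delta)\le m$. The shape of the noise makes every agent pay about the same amount.

**Lemma 7.** *If $r\ge\gamma$ and $\mathcal G$ occurs, then for all $v$,*
$$\mathrm{Opt}-7\delta\le\Gamma_v(N)\le\mathrm{Opt}^+-\delta/4 .$$

*Proof.* Let $\hat t=|\hat p-v|$. The function $N(\cdot,v)$ is a convex combination of three functions:

- the function $H(\cdot,v)$;
- the constant $\mathbf 1\{\hat p>v\}$, with weight in $[\tau(\hat t),2\tau(0)]$;
- the other constant, with weight $\tau(\hat t)$.

Under the hypotheses, $\bar r=\hat r$ and $|\bar r+\hat t-(r+t)|\le\delta/2$. It follows that
$$\frac{\delta}{2(r+t)}\le\tau(\hat t)\le\frac{2\delta}{r+t}.$$

For the lower bound, we add up the weighted deficits. The first function contributes at most $\delta$. The second is the better constant unless $t\le\delta/4$, so by Lemma 4 its deficit is at most $r+\delta/4\le2\bar r$. It contributes at most $4\delta$. The third has deficit at most $r+t$ and contributes at most $2\delta$.

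For the upper bound, all three functions have gain at most $\mathrm{Opt}^+$. By Lemma 4, the worse constant falls short by at least $(r+t)/2$, and its weight is at least $\tau(\hat t)$. ∎

### 4.4 An unbiased switch

Take another $m$ fresh pairs. For each, draw a bit with mean $(1+W_i(\hat\psi))/2$. Given $\hat\psi$, the sum of the bits is $\mathrm{Bin}(m,(1+c)/2)$, where $c=\mathrm{Cov}(Y,\hat\psi(X))$.

Say the test *passes* if the sum is at least $m(1+2\gamma)/2$, and let $a(c)$ be the probability that it does. Define
$$\theta=\mathbf 1\{\text{pass}\}-a(0),\qquad\bar\theta=\mathbb E[\theta\mid\hat\psi]=a(c)-a(0).$$
We will use three properties:
$$\begin{aligned}
&-m^{-20}\le\theta\le1&&\text{always},\\
&|\bar\theta|\le m^{-18}\,r&&\text{if }r<\gamma,\\
&\bar\theta\ge1-2m^{-20}&&\text{if }r\ge4\gamma\text{ and }\mathcal G\text{ occurs}.
\end{aligned}\tag{4}$$
To verify them, note that Hoeffding's inequality gives $a(c)\le e^{-m\gamma^2/2}\le m^{-20}$ for $c\le\gamma$. Likewise, $a(c)\ge1-m^{-20}$ for $c\ge3\gamma$. On $\mathcal G$ we have $c\ge r-\delta/2$, so the first and third lines follow.

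For $|c|\le\gamma$, the logarithmic derivative in $c$ of each binomial probability is at most $2m$ in absolute value. Hence $|a'(c)|\le2m\,a(c)\le m^{-18}$ on this interval. The second line follows because $|c|\le r$.

### 4.5 An algorithm for U-monotone learning

For $k\ge1$, let $m_k=10^{4k+8}$, and let $\delta_k,\gamma_k$ be the corresponding values of $\delta,\gamma$. Then $m_{k+1}\le m_k^2$ and $\delta_{k+1}\le\delta_k/50$. Set
$$\varepsilon_k=\sum_{j>k}\frac1{m_j}\in[m_k^{-2},m_k^{-1}],\qquad\omega=1-\sum_{j\ge1}\frac1{m_j}\ge\frac12 .$$

**Algorithm 1 (MonotoneForecast).** Start with $\Psi_0^+=(0,1)$ and $M^{(0)}=S_0=F^0$. In stage $k$, let $m=m_k$ and use fresh examples for each step.

1. Using $m$ examples, run $A$ on the prefixes of lengths $j=0,\dots,m$ to obtain forecasts $G^j$. At $m$ further points $X_i$, draw a prediction $u_{ij}$ from each $G^j$. Form $\Psi_k$ by appending every $G^j(\cdot,u_{ij})$ and its complement to $\Psi_{k-1}^+$.
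2. Apply Lemma 6 to $\Psi_k$, obtaining $H_k$ and $\Psi_k^+$.
3. Compute $N_k$ by (3).
4. Compute $\theta_k$ as in Section 4.4.
5. Using one block of $m$ examples for all the histograms, set
$$S_k=\omega\,\mathrm{Hist}(1,\gamma_k)+\sum_{j=1}^k\frac1{m_j|\Psi_j^+|}\sum_{\psi\in\Psi_j^+}\mathrm{Hist}(\psi,\gamma_k)+\varepsilon_kF^0 .$$
6. Set $M^{(k)}=S_k+\theta_k(N_k-S_k)$.

Given $n$ examples, output $M_n=M^{(k)}$ for the largest $k$ with $9m_k\le n$. If there is none, output $F^0$.

Stage $k$ uses $8m_k$ examples, so the first $k$ stages use at most $9m_k$. It appends $2(m_k+1)^2$ functions to the dictionary, so $|\Psi_k^+|\le3m_k^2$, as required.

*Proof of Theorem 3.*

**The output is a forecast.** If $\theta_k\ge0$, then $M^{(k)}$ is a mixture of $S_k$ and $N_k$. Otherwise $\theta_k=-a$ with $0<a\le m_k^{-20}$, and
$$M^{(k)}=(\varepsilon_kF^0-aN_k)+(S_k-\varepsilon_kF^0)+aS_k .$$
The first term has slope at most $-\varepsilon_k/3+2m_ka<0$ and takes values in $[0,\varepsilon_k-a]$. The other two are non-increasing, with values in $[0,1-\varepsilon_k]$ and $[0,a]$. The sum is therefore continuous, non-increasing and $[0,1]$-valued.

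**Notation.** Fix $P$ and $v$. Let $\mathrm{Opt}_k$, $\mathrm{Opt}_k^+$, $r_k$ and $\mathcal G_k$ refer to stage $k$. Let $\mathbb E_k$ denote expectation given everything before step 2 of that stage, which determines $\Psi_k$ and $r_k$.

Let $\sigma_k$ be the expectation of $\Gamma_v(S_k)$ over step 5, and let $\nu_k=\Gamma_v(N_k)$. Steps 4 and 5 are conditionally independent given the earlier steps. Therefore
$$\mathbb E\,\Gamma_v(M^{(k)})=\mathbb E Z_k,\qquad\text{where }Z_k=\sigma_k+\bar\theta_k(\nu_k-\sigma_k).$$
We also put $Z_0=\sigma_0=\Gamma_v(F^0)$.

Let $\mu_k=\max_{\psi\in\Psi_k^+}|\Gamma_v(\psi)|\le1$, which is non-decreasing in $k$. Both $S_k(\cdot,v)$ and $N_k(\cdot,v)$ lie in the convex hull of $\Psi_k^+$, so $|\sigma_k|,|\nu_k|\le\mu_k$. By (2), $r_k\le2\mu_k$.

**Bounds for the safe forecast.** Stage $k$ moves weight $1/m_k$ from $F^0$ to the histograms of $\Psi_k^+$. By Lemma 5(a,b),
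$$\sigma_k-\sigma_{k-1}\ge\frac{\mu_k^2}{18m_k^3}.\tag{5}$$
By Lemmas 4 and 5(c), and since $\varepsilon_k\le\gamma_k$,
$$\sigma_k\ge\mathrm{Opt}_k-r_k-13\gamma_k.\tag{6}$$

Suppose now that $r_k\ge\gamma_k$. By Lemmas 4 and 5(d), the expected deficit of $\mathrm{Hist}(1,\gamma_k)$ is at least
$$\frac{\min(1,\gamma_k/t)\max(r_k,t)}{130}\ge\frac{\gamma_k}{130}.$$
Its weight is at least $\frac12$, so it contributes at least $8\delta_k$. The components with $j=k$ contribute at least $-1/m_k\ge-\delta_k$. All other components lie in the convex hull of $\Psi_k$ and have non-negative deficit. Thus
$$\sigma_k\le\mathrm{Opt}_k-7\delta_k\qquad\text{if }r_k\ge\gamma_k.\tag{7}$$

**Bounds for one stage.** If $r_k<\gamma_k$, then (4) gives
$$|Z_k-\sigma_k|\le m_k^{-18}\cdot2\mu_k\cdot2\mu_k\le m_k^{-17}\mu_k^2 .\tag{8}$$
This holds whether or not $\mathcal G_k$ occurs.

If $r_k\ge\gamma_k$ and $\mathcal G_k$ occurs, then (7) and Lemma 7 give
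$$\sigma_k\le\mathrm{Opt}_k-7\delta_k\le\nu_k\le\mathrm{Opt}_k^+-\delta_k/4 .$$
By (4), we then have $\sigma_k-2m_k^{-20}\le Z_k\le\nu_k$. If also $r_k\ge4\gamma_k$, we have $Z_k\ge\nu_k-4m_k^{-20}$.

The complement of $\mathcal G_k$ has conditional probability at most $2m_k^{-5}$, and $|Z_k-\sigma_k|\le2$ always. Consequently,
$$\mathbb E_k[Z_k-\sigma_k]\ge-5m_k^{-5}\qquad\text{if }r_k\ge\gamma_k,\tag{9}$$
$$\mathbb E_k[Z_k-\mathrm{Opt}_k^+]\le-\delta_k/5\qquad\text{if }r_k\ge\gamma_k,\tag{10}$$
$$\mathbb E_k[Z_k-\mathrm{Opt}_k]\ge-8\delta_k\qquad\text{if }r_k\ge4\gamma_k.\tag{11}$$

**Monotonicity.** Let $D$ be the event $r_k\ge\gamma_k$, taken to be empty for $k=0$.

On $D$ we have $r_{k+1}\ge r_k\ge4\gamma_{k+1}$. Also, $\mathrm{Opt}_{k+1}\ge\mathrm{Opt}_k^+$ always. By (10) and (11),
$$\mathbb E[(Z_{k+1}-Z_k)\mathbf 1_D]\ge(\delta_k/5-8\delta_{k+1})\Pr(D)\ge0 .$$

On the complement of $D$, write $m=m_{k+1}$ and $\mu=\mu_{k+1}$, and decompose
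$$Z_{k+1}-Z_k=(\sigma_{k+1}-\sigma_k)+(\sigma_k-Z_k)+(Z_{k+1}-\sigma_{k+1}).$$
The first term is at least $\mu^2/(18m^3)$ by (5). The second is at least $-m^{-8}\mu^2$, by (8) and $m\le m_k^2$ (it is zero for $k=0$). For the third there are two cases.

- If $r_{k+1}<\gamma_{k+1}$, it is at least $-m^{-17}\mu^2$ by (8).
- Otherwise $\mu^2\ge\gamma_{k+1}^2/4\ge1/m$. By (9), its conditional expectation is at least $-5m^{-4}\,\mathbb E_{k+1}\mu^2$.

In both cases,
$$\mathbb E_{k+1}[Z_{k+1}-Z_k]\ge\Big(\frac1{18m^3}-\frac1{m^8}-\frac5{m^4}\Big)\mathbb E_{k+1}\mu^2\ge0 .$$
Hence $\mathbb E Z_{k+1}\ge\mathbb E Z_k$ for every $P$ and $v$. By Lemma 1 with $\delta=0$, the learner $M$ is U-monotone.

**Comparison with $A$.** If $r_k<4\gamma_k$, combine (6) with (8) or (9). If $r_k\ge4\gamma_k$, use (11). Together these give
$$\mathbb E Z_k\ge\mathbb E\,\mathrm{Opt}_k-18\gamma_k .$$

Fix $j\le m_k$. Let $u$ be the largest of the $u_{ij}$ that is at most $v$, and let $\psi=G^j(\cdot,u)\in\Psi_k$. If there is none, take $u=-\infty$ and $\psi=1$. Then $|\Gamma_v(\psi)-\Gamma_v(G^j)|$ is at most the probability that a fresh prediction of $G^j$ falls in $(u,v]$.

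On that event, the fresh prediction is the unique largest value not exceeding $v$ among $m_k+1$ exchangeable values. The event therefore has probability at most $1/(m_k+1)\le\gamma_k$. It follows that
$$\mathbb E\,\Gamma_v(M^{(k)})\ge\mathbb E\,\Gamma_v(A_j)-19\gamma_k\qquad\text{for all }v.$$
Lemma 1 gives $\mathbb E R_\ell(M^{(k)})\le\mathbb E R_\ell(A_j)+38\gamma_k$. For $n\ge9m_1$, the stage used satisfies $n/10^5\le m_k\le n$, which proves the bound. Smaller $n$ are covered by enlarging $C$. ∎

**Remark 1.** Theorem 3 also applies to learners that output actions. Consider any bounded loss with binary outcomes and finitely many actions. The loss vector of each action is dominated by a mixture of Pareto-optimal vertices of the convex hull of the loss vectors. Each such vertex is the unique optimal loss vector for some $q\in(0,1)$. An action can therefore be replaced by a random prediction whose best response is at least as good.

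**Remark 2.** The additive term is optimal up to $\sqrt{\ln n}$. Let $\mathcal X$ be a point, and let $A_n$ predict $0$ for even $n$ and $1$ for odd $n$. Suppose $M$ is monotone for the zero-one loss, and the risk of $M_n$ always exceeds that of $A_n$ by at most $\eta_n$. Then $M_{n+1}$ is within $\max(\eta_n,\eta_{n+1})$ of optimal for every coin. The usual two-point bound, with biases $\frac12\pm\Theta(n^{-1/2})$, shows that this maximum is $\Omega(n^{-1/2})$.

## 5 Multiclass U-monotonicity

Now let $Y$ take values in the vertices of the simplex $\Delta\subset\mathbb R^K$, where $K\ge2$. Let $\Delta^\circ$ be its relative interior. Integrals and divergences are taken in its affine hull, which has dimension $d=K-1$.

In this section, a proper scoring rule may be any measurable proper $\ell$ with values in $[0,\infty]$ that is finite on $\Delta^\circ$. This includes the logarithmic loss, for which Algorithm 1 is unsuitable because it sometimes predicts $0$ or $1$. Write $\ell(q;p)=\mathbb E_{y\sim p}\ell(q,y)$.

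**Theorem 8.** *For every standard Borel space $\mathcal X$ and every $K$, there is a consistent learner whose expected risk is non-increasing in $n$ for every $P$ and every proper scoring rule. Its expected risk is finite and converges to the Bayes risk for every bounded proper scoring rule and for the logarithmic loss.*

Kleinberg et al. show that for $K\ge4$, no smoothly parameterized finite-dimensional family generates all proper scoring rules. We therefore use a different description of what the tests in Section 4.2 do. In expectation, they move probability mass straight toward the true mean.

### 5.1 Moving mass toward the truth

Let $c$ be a smooth function with compact support in $\Delta^\circ$, extended by zero. For $u\in\Delta$ and $h\in(0,1]$, define its contraction toward $u$ by
$$c_{u,h}(q)=h^{-d}\,c\big(u+(q-u)/h\big).$$
Differentiation gives
$$h\,\partial_hc_{u,h}=-\operatorname{div}\big(c_{u,h}(q)(q-u)\big).\tag{12}$$

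**Lemma 9.** *For such a function $c\ge0$, every $p\in\Delta$ and every proper $\ell$,*
$$\int\ell(q;p)\operatorname{div}\big(c(q)(q-p)\big)\,dq\le0 .$$

*Proof.* Let $q\in\Delta^\circ$ and $q'=p+h(q-p)$ with $0<h<1$. By properness, the affine function $u\mapsto\ell(q';u)-\ell(q;u)$ is non-negative at $q$ and non-positive at $q'$. It is therefore non-positive at $p$. Thus $\ell(\cdot\,;p)$ is non-decreasing along rays from $p$, and
$$I(h)=\int\ell(p+h(q-p);p)\,c(q)\,dq=\int\ell(q;p)\,c_{p,h}(q)\,dq$$
is non-decreasing on $(0,1]$.

For a fixed $q_0\in\Delta^\circ$ we have $\ell(q;q)\le\ell(q_0;q)$. Since $\ell\ge0$, this shows that $\ell$ is bounded on compact subsets of $\Delta^\circ$. We may therefore differentiate the last integral from the left at $h=1$, and (12) gives the claim. ∎

The vector field in Lemma 9 is affine in $p$, so a single label estimates it without bias. A leave-one-out average lets us also use the data to choose $c$.

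**Lemma 10.** *Let $\rho$ be a positive smooth probability density on $\Delta^\circ$, and let $0<\varepsilon<\frac12$. For every sufficiently large $s$, there is a map from labels $y_1,\dots,y_s$ to positive smooth probability densities $\rho'$ with two properties.*

*(a) If the labels are independent draws from $p$, then $\mathbb E\int\ell(q;p)\rho'(q)\,dq\le\int\ell(q;p)\rho(q)\,dq$ for every proper $\ell$.*

*(b) The density $\rho'$ puts mass at least $1-2\varepsilon$ within $\ell_1$-distance $2\varepsilon$ of the mean label $\bar y$.*

*Proof.* Choose a smooth $\kappa$ with compact support in $\Delta^\circ$ such that $0\le\kappa\le(1-\varepsilon/2)\rho$ and $\int\kappa\ge1-\varepsilon$. For $u\in\Delta$, let
$$c^u=\int_\varepsilon^1\kappa_{u,h}\,\frac{dh}h .$$
These functions are non-negative and jointly smooth in $(u,q)$. They are all supported in one compact set $E\subset\Delta^\circ$. By (12),
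$$\operatorname{div}\big(c^u(q)(q-u)\big)=\kappa_{u,\varepsilon}-\kappa .$$

Let $\bar y_{-i}$ be the mean of the labels other than $y_i$, and define
$$\rho'(q)=\rho(q)+\frac1s\sum_{i=1}^s\operatorname{div}\big(c^{\bar y_{-i}}(q)(q-y_i)\big).$$
This function is smooth, integrates to one, and equals $\rho$ outside $E$. Since $\|\bar y_{-i}-\bar y\|_1\le2/s$, on $E$ we have
$$\rho'=(\rho-\kappa)+\kappa_{\bar y,\varepsilon}+O(1/s),$$
uniformly over label sequences.

The first term is at least $\varepsilon\rho/2$, which is bounded away from zero on $E$. For large $s$ it exceeds the error term, so $\rho'>\kappa_{\bar y,\varepsilon}\ge0$. The function $\kappa_{\bar y,\varepsilon}$ has mass at least $1-\varepsilon$ and is supported within $2\varepsilon$ of $\bar y$. This proves positivity and (b).

For (a), the label $y_i$ is independent of $\bar y_{-i}$. Hence $\mathbb E\rho'=\rho+\operatorname{div}(\bar c(q)(q-p))$, where $\bar c=\mathbb E\,c^{\bar y_{-1}}\ge0$. Now apply Lemma 9. ∎

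### 5.2 An algorithm for multiclass U-monotone learning

*Proof of Theorem 8.* Choose successively finer finite partitions $\Pi_1,\Pi_2,\dots$ that generate the $\sigma$-algebra of $\mathcal X$. Start with the uniform density at every $x$.

By induction, at the start of stage $k$ the density is the same throughout each cell of $\Pi_k$, and only finitely many densities are possible. Choose $s_k\ge k$ large enough that Lemma 10 applies to all of them with $\varepsilon=1/(k+2)$. Draw $ks_k|\Pi_k|$ fresh examples. In each cell that receives at least $s_k$ of them, apply Lemma 10 to the first $s_k$ labels. Leave the other cells unchanged. The learner outputs the result of the last completed stage.

Condition on the past and on the cells containing the new examples. The labels in each cell are then independent draws from that cell's mean. Lemma 10(a), summed over cells, proves monotonicity.

By exchangeability, a fresh $X$ lands in a cell with fewer than $s_k$ new examples with probability at most $1/k$. In every other cell, $\bar y$ is within $\sqrt{K/s_k}$ of the cell mean in expected $\ell_1$-distance. The cell mean at $X$ converges to $\mathbb E[Y\mid X]$ by martingale convergence. Lemma 10(b) now gives consistency.

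For a proper $\ell$ with values in $[0,1]$, we have $\ell(q;p)-\ell(p;p)\le\|p-q\|_1$. Its risk therefore converges to the Bayes risk, and the same follows for any bounded rule by rescaling.

For the logarithmic loss, the excess risk at a point is
$$\mathrm{KL}(p\,\|\,q)=\sum_{i=1}^K\int_0^1\big(\ell_v(q_i;p_i)-\ell_v(p_i;p_i)\big)\frac{dv}v .$$
Each difference in parentheses is the excess risk of a bounded proper scoring rule, so its expectation decreases to zero. The expected sum is finite at $n=0$, when $q$ is uniform. Dominated convergence completes the proof. ∎

Theorem 8 gives no comparison with a prescribed learner at finite sample sizes. We leave this open.

**Question 1.** Does Theorem 3 extend to $K\ge3$ classes with a polynomially small additive term? For $K=2$, can the factor $\sqrt{\ln n}$ be removed?

## A Omitted Proofs

### A.1 Proof of Lemma 1

Let $\lambda(q)=\ell(q,0)-\ell(q,1)\in[-1,1]$. For $q<q'$, properness at $q$ and at $q'$ gives
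$$q\big(\lambda(q')-\lambda(q)\big)\le\ell(q',0)-\ell(q,0)\le q'\big(\lambda(q')-\lambda(q)\big).$$
In particular, $\lambda$ is non-decreasing.

For $z\in[\lambda(0),\lambda(1))$, the set $J_z=\{q:\lambda(q)>z\}$ is an interval that contains $1$ and not $0$. Let $v(z)=\inf J_z$. If $\lambda(q)\le z<\lambda(q')$, then $v(z)\in[q,q']$. Hence $\int_{\lambda(q)}^{\lambda(q')}v(z)\,dz$ obeys the same two bounds as $\ell(q',0)-\ell(q,0)$. Summing over partitions of vanishing mesh shows that the two quantities are equal. Therefore
$$\ell(q,y)=\ell(0,y)-\int_{\lambda(0)}^{\lambda(1)}(y-v(z))\,\mathbf 1\{q\in J_z\}\,dz .$$

Each integrand is a pointwise limit of functions $(y-v)\mathbf 1\{q>v\}$ with $v\in(0,1)$: let $v\downarrow v(z)$ if $v(z)\notin J_z$, and $v\uparrow v(z)$ otherwise. By bounded convergence, the hypothesis applies to each integrand. The range of integration has length at most $2$. ∎

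### A.2 Proof of Lemma 6

We combine Hedge with the two-point forecast of Foster (1999). Let $\Phi$ consist of the following functions of $(x,b)\in\mathcal X\times\{1,\dots,m\}$:
$$\pm\psi(x)\ \ (\psi\in\Psi),\qquad\pm\mathbf 1\{b>j\}\ \ (0\le j\le m).$$
Then $|\Phi|\le m^3$. Run Hedge over $\Phi$ for $m$ rounds, and let $f_i$ be the weighted average of $\Phi$ before round $i$. For each $x$, define a distribution $Q_i(x)$ on $\{1,\dots,m\}$:

- If $f_i(x,1)\le0$, output $1$.
- Otherwise, if $f_i(x,m)\ge0$, output $m$.
- Otherwise, take the least $b$ with $f_i(x,b)>0\ge f_i(x,b+1)$. Randomize between $b$ and $b+1$ so that $f_i$ has mean zero.

In each case, $\mathbb E_{B\sim Q_i(x)}[(y-B/m)f_i(x,B)]\le1/m$ for both values of $y$.

In round $i$, give each $\phi\in\Phi$ the payoff
$$\mathbb E_{B\sim Q_i(X_i)}[(Y_i-B/m)\,\phi(X_i,B)]\in[-1,1].$$
Hedge earns at most $1$ in total, and its regret is at most $\sqrt{2m\ln|\Phi|}\le\sqrt{6m\ln m}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-m^{-5}$, the sum of the conditional expected payoffs of each $\phi$ exceeds its total payoff by at most $4\sqrt{m\ln m}$.

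Given $x$, draw $B$ from $Q_I(x)$ with $I$ uniform on $\{1,\dots,m\}$. On the event above, for a fresh example,
$$\big|\mathbb E[(Y-B/m)\,\phi(X,B)]\big|\le7\sqrt{\ln m/m}\qquad\text{for all }\phi\in\Phi .$$

Let $\chi_j(x)=\Pr(B>j\mid X=x)$. If $|v-j/m|\le1/m$ and $\psi\in\Psi$, then
$$\begin{aligned}\Gamma_v(\chi_j)-\Gamma_v(\psi)={}&\mathbb E\big[(Y-B/m)(\mathbf 1\{B>j\}-\psi(X))\big]\\&+\mathbb E\big[(B/m-v)(\mathbf 1\{B>j\}-\psi(X))\big].\end{aligned}$$
The first term is at least $-14\sqrt{\ln m/m}$. The second is at least $-1/m$, because $(B-j)(\mathbf 1\{B>j\}-\psi(X))\ge0$. Their sum is at least $-\delta$. Finally, $H(\cdot,v)$ is a convex combination of two such functions $\chi_j$. ∎
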